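# THE RATE OF THE PENALIZED LEAST SQUARES BANDWIDTH FOR LOCAL LINEAR SMOOTH BACKFITTING

Claude

*Autonomous unpublished manuscript*

The penalized least squares bandwidth of Mammen and Park [*Ann. Statist.* **33** (2005) 1260–1294] uses a penalty that ignores dependence between the covariates. Its relative error was conjectured to be of order $n^{-1/10}$. We determine how much dependence it tolerates. Let $b\gamma(b)$ be the probability that two independent design points are within $b$ in both coordinates of a pair, summed over all pairs. For local linear fits with bandwidths of order $n^{-1/5}$, the relative error is $O_p\{n^{-1/10}+\gamma(n^{-1/5})\}$. We assume identifiable $C^2$ components, positive $C^1$ marginal densities, a $C^3$ kernel and homoscedastic errors with all moments, but no joint density. For kernels with a nonnegative Fourier transform we prove converse results. With such a kernel, the selector is consistent for all regression functions and search ranges if and only if $\gamma(b)\to0$. It has the conjectured rate for all of them if and only if $\gamma(b)=O(b^{1/2})$. Bivariate densities in $L^{3/2}$ suffice for this rate, and the exponent $3/2$ cannot be lowered.

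**1. Introduction.** Additive models allow a regression function of many variables to be estimated at a univariate rate. Smooth backfitting, due to Mammen, Linton and Nielsen [10], is a standard kernel method for fitting them. It needs one bandwidth for each covariate, and it is often recommended when the covariates are strongly dependent. This paper studies the effect of that dependence on the choice of the bandwidths.

We observe i.i.d. pairs $(X^i,Y^i)$, $i=1,\dots,n$, with

$$Y^i=m(X^i)+\varepsilon^i,\qquad m(x)=m_1(x_1)+\dots+m_d(x_d),\tag{1.1}$$

where $d\ge2$ is fixed. Mammen and Park [11] select $h=(h_1,\dots,h_d)$ by minimizing a penalized residual sum of squares. Their penalty assigns $\sum_jK(0)/h_j$ degrees of freedom to the fit, where $K$ is the kernel. For joint design densities bounded away from zero and infinity, they showed that the selected bandwidth is asymptotically equivalent to the minimizer of the average squared error. They conjectured the relative rate $n^{-1/10}$ after their Corollary 2.3, and raised it again for local linear fits after their Theorem 3.1.

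We show how far the local linear results can be carried. The answer depends on

$$\gamma(b)=b^{-1}\sum_{j<k}P\big(|X_j^1-X_j^2|\le b,\ |X_k^1-X_k^2|\le b\big).\tag{1.2}$$

Up to constants, this is the chance that neighbors in one covariate are also neighbors in another. The probabilities in (1.2) are correlation integrals in the sense of [3]. Under the assumptions of Section 5.1, we bound the relative error by $n^{-1/10}+\gamma(n^{-1/5})$. This gives the conjectured rate for bounded design densities and for many unbounded ones.

Our main result is a lower bound, for kernels with a nonnegative Fourier transform. It applies to *every* design in our class with $\gamma(b)\ne O(b^{1/2})$. For some quadratic regression function and some search range, the error is then of order $\gamma(n^{-1/5})$ with positive probability along a subsequence. The loss comes from the penalty. If $\gamma(b)\to0$, the trace of the hat matrix restores the rate $n^{-1/10}$.

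For a single covariate, the rate $n^{-1/10}$ is due to Härdle, Hall and Marron [5]. Hall and Marron [4] proved the corresponding lower bound in density estimation, and Li [9] studied the optimality of trace penalties. Other selectors for additive models appear in [12] and [13], and [14] relates the criterion of [11] to criteria of AIC type. Buja, Hastie and Tibshirani [1] discuss the approximate additivity of degrees of freedom and its failure under concurvity. Highly correlated covariates are treated in [8]. The theory of smooth backfitting in [6] assumes continuous bivariate densities, while the risk bounds of Wahl [15] assume a positive angle between the component spaces. To our knowledge, none of these works gives the rate of the selector in [11], or a necessary condition on the design for its consistency.

We assume neither bivariate densities nor a positive angle, so the backfitting operator need not have a uniformly bounded inverse. We use the representation of smooth backfitting as classical backfitting with symmetric smoothers, due to Huang and Yu [7], and the algebra of such smoothers from [1]. The new tools are stability bounds for the fitted sum and its bandwidth derivatives, and bounds from both sides on its degrees of freedom.

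Our conditions on the kernel and the errors are stronger than those of [11], and we use unweighted criteria. We do not treat Nadaraya–Watson fits. Necessity of the design conditions is not proved for kernels whose Fourier transform changes sign.

Section 2 gives the upper bounds and Section 3 the lower bounds. Examples follow in Section 4. The assumptions and proofs are in Section 5.

**2. Smooth backfitting with dependent covariates.** The covariates take values in $[0,1]$. For a scalar bandwidth $g$ put

$$K_g(u,x)=\frac{K\{(x-u)/g\}}{\int_0^1K\{(x-v)/g\}\,dv}.$$

The local linear smooth backfitting estimate is $\widehat m(x)=\sum_ja_j(x_j)$, where the continuous functions $a_j,a_j^1$ minimize

$$\sum_{i=1}^n\int_{[0,1]^d}\Big[Y^i-\sum_j\{a_j(u_j)+a_j^1(u_j)(X_j^i-u_j)\}\Big]^2\prod_jK_{h_j}(u_j,X_j^i)\,du.\tag{2.1}$$

Norming the components has no effect on their sum. We write $SY$ for the vector of fitted values and define

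$$RSS(h)=\frac1n\sum_i\{Y^i-\widehat m(X^i)\}^2,\qquad ASE(h)=\frac1n\sum_i\{\widehat m(X^i)-m(X^i)\}^2,$$

$$PLS(h)=RSS(h)\Big\{1+2\sum_j\frac{K(0)}{nh_j}\Big\}.$$

As in [11], $\widehat h_{PLS}$ and $\widehat h_{ASE}$ minimize $PLS$ and $ASE$ over the search range $C_Hn^{-1/5}\le h_j\le C_H'n^{-1/5}$, where $0<C_H<C_H'$. Any measurable choice of minimizers is allowed. The relative error and the excess loss are

$$\Delta_n=\max_j\Big|\frac{\widehat h_{PLS,j}}{\widehat h_{ASE,j}}-1\Big|,\qquad L_n=ASE(\widehat h_{PLS})-ASE(\widehat h_{ASE}).$$

Put $\gamma_n=\gamma(n^{-1/5})$.

THEOREM 2.1. *Under* (A1)–(A4),

$$\Delta_n=O_p(n^{-1/10}+\gamma_n),\qquad L_n=O_p(n^{-1}+n^{-4/5}\gamma_n^2).$$

THEOREM 2.2. *Assume* (A1)–(A4), *and replace $PLS(h)$ by $RSS(h)(1+2n^{-1}\operatorname{tr}S)$. Then $L_n=O_p(n^{-9/10})$. If $\gamma(b)\to0$ as $b\to0$, then $\Delta_n=O_p(n^{-1/10})$ and $L_n=O_p(n^{-1})$.*

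Let $\mu_2=\int t^2K(t)\,dt$ and $\beta_j=\mu_2m_j''/2$. When $\gamma(b)\to0$, the proof also shows that $n^{4/5}ASE(cn^{-1/5})$ converges in probability, uniformly on $[C_H,C_H']^d$, to

$$M(c)=\sigma^2\Big(\int K^2\Big)\sum_jc_j^{-1}+E\Big\{\sum_jc_j^2\beta_j(X_j^1)\Big\}^2,\tag{2.2}$$

where $\sigma^2$ is the error variance.

**3. Lower bounds for penalized least squares.** We now show that neither term in the bound for $\Delta_n$ can be dropped. The additional assumption (A5) says that $K$ has a nonnegative Fourier transform.

THEOREM 3.1. *Assume* (A1)–(A3) *and* (A5). *Let $0<\alpha\le1/2$, and suppose that $\gamma(b)\ne O(b^\alpha)$ as $b\to0$. Then there are $\tau,\eta>0$, a search range and an infinite set $\mathcal N$ of sample sizes such that, for $m(x)=\tau\sum_jx_j^2$,*

$$P\big(\Delta_n\ge\eta\gamma_n,\ L_n\ge\eta n^{-4/5}\gamma_n^2\big)\ge\eta,\qquad n\in\mathcal N,\tag{3.1}$$

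*and $n^{\alpha/5}\gamma_n\to\infty$ along $\mathcal N$. If $\gamma(b)\not\to0$, one can also require $\inf_{n\in\mathcal N}\gamma_n>0$.*

THEOREM 3.2. *Assume* (A1)–(A4) *and $\gamma(b)=O(b^{1/2})$. If $M$ attains its minimum in the interior of $[C_H,C_H']^d$, then $\liminf_nP(\Delta_n\ge\eta n^{-1/10})>0$ for some $\eta>0$.*

Theorems 2.1 and 3.1 give the following characterization.

COROLLARY 3.3. *Assume* (A1)–(A3) *and* (A5), *and let $0<\alpha\le1/2$.*

(i) *$\Delta_n=o_p(1)$ for all $m$ satisfying* (A4) *and all search ranges if and only if $\gamma(b)\to0$. The same holds with $L_n=o_p(n^{-4/5})$ in place of $\Delta_n=o_p(1)$.*

(ii) *$\Delta_n=O_p(n^{-\alpha/5})$ for all such $m$ and all search ranges if and only if $\gamma(b)=O(b^\alpha)$.*

The conjectured rate is the case $\alpha=1/2$.

**4. Examples.** For a pair $(X_j^1,X_k^1)$, let $\pi_Q$ be the probabilities of the squares $Q$ of a grid with mesh $b\le1$. The probability in (1.2) is at least $\sum\pi_Q^2\ge cb^2$. With $\Lambda b$ in place of $b$, it is at most $(2\Lambda+3)^2\sum\pi_Q^2$. Bounded marginal densities give $\pi_Q\le Cb$. Hence $\chi(b)=\gamma(b)/b$ satisfies

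$$c\le\chi(b)\le C/b,\qquad\Lambda^{-2}\chi(b)\le\chi(\Lambda b)\le C\chi(b)\quad(\Lambda\ge1).\tag{4.1}$$

Suppose that the pair has a density $p\in L^q$, where $1\le q\le2$. Hölder's inequality gives $\pi_Q^q\le b^{2q-2}\int_Qp^q$, so $\sum\pi_Q^2\le Cb^q$. Thus Theorem 2.1 yields $\Delta_n=O_p(n^{-1/10})$ whenever all bivariate densities are in $L^{3/2}$.

For any density $p$ and any $N$, we have $\sum\pi_Q^2\le Nb^2+Cb\int p\,\mathbf 1(p>N)$. The existence of bivariate densities therefore implies $\gamma(b)\to0$, and hence consistency.

In the following examples $d=2$ and the kernel satisfies (A5). The marginals are uniform and the joint law dominates a multiple of Lebesgue measure, so (A2) holds.

*Example 1: the exponent $3/2$ is sharp.* Partition $[0,1)$ into intervals $I_k$, $k\ge1$, with lengths $l_k$ proportional to $k^{-2}\log(k+1)$. Take the density

$$p=\tfrac12+\tfrac12\sum_kl_k^{-1}\mathbf 1_{I_k\times I_k}.$$

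It is in $L^q$ for all $1\le q<3/2$, because $\sum l_k^{2-q}<\infty$. Each block with $l_k\ge b$ contributes at least $b^2/4$ to the probability in (1.2). Thus $\gamma(b)\ge c\{b\log(1/b)\}^{1/2}$, and the rate $n^{-1/10}$ fails in the sense of Theorem 3.1.

*Example 2: every slower power occurs.* Let $X_2=X_1+Z\pmod1$, where $X_1$ is uniform and $Z$ is independent with density $az^{a-1}$ on $(0,1)$. For $0<a<1/4$, two copies of $Z$ are within circular distance $b$ with probability of order $b^{2a}$. So $\gamma(b)\asymp b^{2a}$, and Theorems 2.1 and 3.1 both give the rate $n^{-2a/5}$.

*Example 3: inconsistency.* Let $X_2=X_1$ with probability $a\in(0,1)$, and let the covariates be independent otherwise. Then $\gamma(b)\ge a^2$. Consistency fails for some $m$ and some search range, however small $a$ is.

**5. Assumptions, auxiliary results and proofs.**

5.1. *Assumptions.*

(A1) $K$ is a symmetric probability density in $C^3(\mathbf R)$ that vanishes outside $[-1,1]$, and $K(0)>0$.

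(A2) The pairs $(X^i,\varepsilon^i)$ are i.i.d., and $X^i\in[0,1]^d$. Each $X_j^i$ has a density $p_j$ that is positive and continuously differentiable on $[0,1]$. If continuous functions satisfy $\sum_jf_j(X_j^i)=0$ a.s., then each $f_j$ is constant.

(A3) $E(\varepsilon^i|X^i)=0$ and $E\{(\varepsilon^i)^2|X^i\}=\sigma^2>0$. For each $q$, $E(|\varepsilon^i|^q|X^i)$ is bounded.

(A4) Each $m_j$ is in $C^2[0,1]$.

(A5) $\phi(\omega)=\int K(t)\cos(\omega t)\,dt\ge0$ for all $\omega$.

For instance, the convolution of the biweight kernel with itself, rescaled to $[-1,1]$, satisfies (A1) and (A5).

5.2. *Auxiliary results.* We identify a function with its vector of values at the design points. For vectors, $\langle v,w\rangle=n^{-1}\sum v_iw_i$ and $\|v\|^2=\langle v,v\rangle$. For matrices, $\|P\|$ is the operator norm, $\|P\|_F^2=\operatorname{tr}P^\top P$, and $\le$ is the semidefinite order. Let $\Phi_j$ be the hat matrix of univariate local linear regression on the $j$th covariate, with weights $K_{h_j}$. Put

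$$D(h)=\sum_j\frac{K(0)}{h_j}-\operatorname{tr}S,\qquad\partial^\nu=\prod_j\Big(h_j\frac{\partial}{\partial h_j}\Big)^{\nu_j}.$$

In the next three theorems, $b=\lambda n^{-1/5}$ and $h\in[b,\kappa b]^d$, with fixed $\lambda>0$ and $\kappa\ge1$. We assume (A1), (A2) and (A4). The statements hold for almost every design sequence, for all large $n$, uniformly in $h$. The positive constants are nonrandom. They may depend on the model and on $\kappa$, but not on $\lambda$. We abbreviate $\chi=\chi(b)$.

THEOREM 5.1. *For $|\nu|\le3$ we have $\|\partial^\nu S\|\le C$ and $\|\partial^\nu(S-I)m\|\le Cb^2$. Furthermore,*

$$\Big\|(S-I)m-\sum_jh_j^2\beta_j\Big\|=o(b^2).\tag{5.1}$$

THEOREM 5.2. *We have $\|\partial^\nu(S-\sum_j\Phi_j)\|_F^2\le C\chi$ for $|\nu|\le3$, and $|\partial^\nu D|\le C\chi$ for $|\nu|\le2$.*

THEOREM 5.3. *Assume also* (A5). *Then $bD(h)\ge-o(1)$, and for each $\Lambda\ge1$,*

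$$D(h)\ge c_\Lambda\{\chi(b)-C\chi(\Lambda b)\}-C_\Lambda b^{-1/2},$$

*where $C$ does not depend on $\Lambda$.*

5.3. *Proofs.* By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, empirical and true probabilities of rectangles differ almost surely by $o(n^{-2/5})$, uniformly. We fix such a design sequence.

Replacing the law of $X^1$ and then that of $X^2$ by the empirical law changes $\chi(\Lambda b)$ by $o(1)$. An interval of length comparable to $b$ contains a fraction comparable to $b$ of the $X_j^i$. For Lipschitz $g$ with compact support, integration by parts gives

$$\frac1{nh_j}\sum_ig\Big(\frac{X_j^i-u}{h_j}\Big)=p_j(u)\int_{-u/h_j}^{(1-u)/h_j}g(t)\,dt+O(b).\tag{5.2}$$

Put $z_i(u)=(1,(X_j^i-u)/h_j)^\top$ and $\widehat M_j(u)=n^{-1}\sum_iK_{h_j}(u,X_j^i)z_i(u)z_i(u)^\top$. By (5.2), the eigenvalues of $\widehat M_j(u)$ lie in $[c,C]$. For $2h_j\le u\le1-2h_j$,

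$$\widehat M_j(u)=p_j(u)\operatorname{diag}(1,\mu_2)+O(b).\tag{5.3}$$

The first two derivatives of the remainder are also $O(b)$. Indeed, $h_j\partial/\partial h_j$ replaces $g$ in (5.2) by $-(tg)'$, which integrates to zero.

We have $(\Phi_j)_{il}=n^{-1}K_{h_j}(X_j^i,X_j^l)(1,0)\widehat M_j(X_j^i)^{-1}z_l(X_j^i)$. Define also

$$(R_j)_{il}=\frac1n\int_0^1K_{h_j}(u,X_j^i)K_{h_j}(u,X_j^l)\,z_i(u)^\top\widehat M_j(u)^{-1}z_l(u)\,du.$$

Both matrices reproduce affine functions of the $j$th covariate. The matrix $R_j$ is symmetric and nonnegative definite. Also $R_j\le I$, because

$$\mathcal E_j(v):=\langle v,(I-R_j)v\rangle=\int_0^1\min_{\ell\text{ affine}}\frac1n\sum_iK_{h_j}(u,X_j^i)\{v_i-\ell(X_j^i)\}^2\,du.\tag{5.4}$$

Call a matrix *$j$-local* if its entries are bounded by $C/(nb)$ and vanish unless $|X_j^i-X_j^l|\le Cb$. The matrices $\partial^\nu\Phi_j$ and $\partial^\nu R_j$, $|\nu|\le3$, are $j$-local. Products and transposes of $j$-local matrices are $j$-local, and a $j$-local $P$ satisfies $\|P\|\le C$ and $\|P\|_F^2\le C/b$.

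If $P,Q,Q'$ are $j$-, $k$- and $l$-local, with $j\ne k$ and $k\ne l$, then

$$|\operatorname{tr}PQ|+\|PQ\|_F^2+|\operatorname{tr}PQQ'|\le C\chi.\tag{5.5}$$

The first bound follows by counting pairs and using (4.1). The second is the first applied to $P^\top P$ and $QQ^\top$. For the third, we may replace all entries by their absolute values. Then $Q$ is bounded entrywise by $CN^2$, where $N_{ii'}=(nb)^{-1}\mathbf 1(|X_k^i-X_k^{i'}|\le C'b)$ and $C'$ is large. Hence $\operatorname{tr}PQQ'\le C\|PN\|_F\|NQ'\|_F\le C\chi$.

Now let $y$ be any response vector. Minimizing (2.1) over $(a_j,a_j^1)$ alone gives the local linear fit to a vector $w_j$ of partial residuals. The minimization can therefore be restricted to a finite-dimensional space, where a nonnegative quadratic function attains its infimum. The normal equations are

$$w_j+\sum_{k\ne j}R_kw_k=y\quad(1\le j\le d),\qquad Sy=\sum_j\Phi_jw_j;\tag{5.6}$$

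compare [7]. With $r=y-\sum_kR_kw_k$, they give

$$(I-R_j)w_j=r,\qquad\sum_jw_j=y+(d-1)r,\tag{5.7}$$

$$(S-I)y=(d-1)r-\sum_j(I-\Phi_j)w_j.\tag{5.8}$$

We need two lemmas. Part (a) of the first is an empirical version of a standard $K$-functional estimate; see [2].

LEMMA 5.4. (a) *Every $v\in\mathbf R^n$ has the form $v=f+\zeta$, where $f$ is a $C^2$ function of the $j$th covariate and $b^4\int f''^2+\|\zeta\|^2\le C\mathcal E_j(v)$.*

(b) *We have $\|(I-\Phi_j)v\|^2\le C\mathcal E_j(v)$.*

(c) *Let $P$ be $j$-local and annihilate affine functions of the $j$th covariate. Then $\|Pv\|^2\le C\mathcal E_j(v)$. If the entries of row $i$ are bounded by $\epsilon_i/(nb)$, then $(Pv)_i^2\le C\epsilon_i^2\mathcal E_j(v)/b$. If $P$ is symmetric, then $\langle v,Pw\rangle^2\le C\mathcal E_j(v)\mathcal E_j(w)$.*

PROOF. Choose $\delta$ with $K\ge K(0)/2$ on $[-\delta,\delta]$, and let $N=\lceil2/(\delta b)\rceil$. For $q=0,\dots,N$, fit a least squares line $\ell_q$ to $v$ on $I_q=[(q-1)/N,(q+1)/N]\cap[0,1]$. Let $ne_q$ be its residual sum of squares. For $u\in I_q$, the integrand in (5.4) is at least $ce_q/b$. Thus $\sum e_q\le C\mathcal E_j(v)$.

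Each outer third of $I_q\cap I_{q+1}$ contains at least $cnb$ design points. On this intersection, $\ell=\ell_{q+1}-\ell_q$ therefore satisfies $\ell^2+b^2\ell'^2\le C(e_q+e_{q+1})/b$. Define there

$$f(x)=\ell_q(x)+\psi(Nx-q)\ell(x),$$

where $\psi:[0,1]\to[0,1]$ is smooth, vanishes near 0 and equals 1 near 1. Summing over $q$ gives (a).

For (c), subtract from $f$ its tangent at $X_j^i$. This gives

$$(Pf)_i^2\le C\epsilon_i^2b^3\int_{|s-X_j^i|\le Cb}f''(s)^2\,ds,$$

and hence $\|Pf\|^2\le Cb^4\int f''^2$. Also $\|P\zeta\|\le C\|\zeta\|$ and $(P\zeta)_i^2\le C\epsilon_i^2\|\zeta\|^2/b$. The first two claims follow, and the same argument proves (b).

For the last claim, decompose $w$ as in (a), with smooth part $g$. Only $\langle f,Pg\rangle$ remains to be bounded. With $\rho_s(x)=(x-s)_+$, it equals

$$\iint f''(s)g''(t)\langle\rho_s,P\rho_t\rangle\,ds\,dt.$$

The vector $P\rho_t$ has entries $O(b)$, vanishes where $|X_j^i-t|>Cb$, and is orthogonal to affine functions. So $\langle\rho_s,P\rho_t\rangle$ vanishes for $|s-t|>Cb$ and is $O(b^3)$ otherwise. Hence $\langle f,Pg\rangle^2\le Cb^8\int f''^2\int g''^2$. □

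LEMMA 5.5. *Let $R_j$ be any symmetric matrices with $0\le R_j\le I$, and put $\mathcal E_j(v)=\langle v,(I-R_j)v\rangle$. If $(I-R_j)v_j=r+\xi_j$ for all $j$ and $\sum v_j=y+(d-1)r$, then*

$$\|r\|^2+\sum_j\mathcal E_j(v_j)\le C\Big\{\|y\|^2+\sum_j\big(\|\xi_j\|^2+|\langle\xi_j,v_j\rangle|\big)\Big\}.$$

PROOF. The hypotheses give

$$\sum_j\mathcal E_j(v_j)=(d-1)\|r\|^2+\langle y,r\rangle+\sum_j\langle\xi_j,v_j\rangle.$$

On the other hand, $\mathcal E_j(v_j)\ge\|r+\xi_j\|^2\ge\{1-1/(2d)\}\|r\|^2-2d\|\xi_j\|^2$. Summing and comparing, we obtain

$$\tfrac12\|r\|^2\le\langle y,r\rangle+\sum_j\big(\langle\xi_j,v_j\rangle+2d\|\xi_j\|^2\big).$$

This bounds $\|r\|^2$, and the first identity then bounds $\sum\mathcal E_j(v_j)$. □

PROOF OF THEOREM 5.1. By the lemmas, the solutions of (5.6) for $y=0$ are exactly the tuples of affine functions $w_j$ with sum zero. So $S$ is well defined. This null space does not depend on $h$, and the solution orthogonal to it, $w_j=W_jy$, is therefore $C^3$ in $h$.

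Put $N_\nu=\|\partial^\nu r\|^2+\sum\mathcal E_j(\partial^\nu w_j)$. Lemma 5.5 gives $N_0\le C\|y\|^2$. Differentiating (5.7) gives the system of Lemma 5.5 with $y=0$ and

$$\xi_j=\sum_{0\ne\nu'\le\nu}\binom{\nu}{\nu'}(\partial^{\nu'}R_j)\,\partial^{\nu-\nu'}w_j.$$

Derivatives of positive order of $R_j$ and $\Phi_j$ annihilate affine functions. Lemma 5.4(c) and induction yield $N_\nu\le CN_0$. From (5.8) and Lemma 5.4 we get $\|\partial^\nu(S-I)y\|^2\le CN_0$. This proves the first bound.

Next take $y=m$. The vectors $v_j=w_j-m_j$ satisfy the system of Lemma 5.5 with $y=0$ and $\xi_j=-(I-R_j)m_j$. By (5.4), $\mathcal E_j(m_j)\le Cb^4$. The Cauchy–Schwarz inequality now gives

$$\|r\|^2+\sum_j\mathcal E_j(v_j)\le Cb^4.\tag{5.9}$$

Hence $N_0\le Cb^4$, which proves the second bound.

For (5.1), fix an arbitrary sequence of bandwidths. Let $\ell_u$ be the line fitted locally to $m_j$ at $u$. For $|x-u|\le h_j$, the residual $m_j(x)-\ell_u(x)$ is $O(b^2)$. If also $2h_j\le u\le1-2h_j$, Taylor's formula and (5.2) give

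$$m_j(x)-\ell_u(x)=\tfrac12m_j''(u)\{(x-u)^2-\mu_2h_j^2\}+o(b^2).\tag{5.10}$$

Setting $u=x$ shows that $\|(\Phi_j-I)m_j-h_j^2\beta_j\|=o(b^2)$. Integrating against $K_{h_j}(u,x)\,du$ shows that $\|\xi_j\|=o(b^2)$. By (5.8) and Lemma 5.4(b), it suffices to improve (5.9) to $o(b^4)$. By Lemma 5.5, this follows once $\langle\xi_j,v_j\rangle=o(b^4)$.

Write $v_j=f_j+\zeta_j$ as in Lemma 5.4(a). Then $\int f_j''^2\le C$, $\langle\xi_j,\zeta_j\rangle=o(b^4)$ and $\|\sum f_j\|\to0$. We claim that $f_j''\to0$ weakly in $L^2$.

Subtract from each $f_j$ its tangent at 0. Every subsequence has a further subsequence along which the remainders converge uniformly and their second derivatives converge weakly. The sum of the tangents is bounded in $\|\cdot\|$. Its coefficients are then bounded, since (A2) makes the covariance matrix of $X^1$ nonsingular, and we may assume that they converge. The limit of $\sum f_j$ is a continuous additive function that vanishes almost surely. Its components are constant by (A2), which proves the claim.

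Since $\xi_j$ is orthogonal to affine functions, $\langle\xi_j,f_j\rangle=-h_j^4\int k_nf_j''$, where

$$k_n(s)=h_j^{-4}\int_0^1\frac1n\sum_iK_{h_j}(u,X_j^i)\{m_j(X_j^i)-\ell_u(X_j^i)\}(X_j^i-s)_+\,du.$$

The local residuals are orthogonal to lines, so only $|u-s|\le h_j$ contributes. Thus $k_n$ is bounded. By (5.2) and (5.10), for $0<s<1$,

$$k_n(s)\to\tfrac12m_j''(s)p_j(s)\int_{-1}^1\!\int K(t)(t^2-\mu_2)(t+z)_+\,dt\,dz.$$

So $k_n$ converges in $L^2$, and $\int k_nf_j''\to0$. □

PROOF OF THEOREM 5.2. Call a matrix *tame* if it is the sum of a matrix of norm at most $C$ and a matrix of rank at most $C\chi$. Let $\Gamma$ be the block matrix with blocks $\Gamma_{jk}=R_k\mathbf 1(j\ne k)$. The blocks of $\Gamma^2$ are sums of products $R_kR_l$ with $k\ne l$, so $\|\Gamma^2\|_F^2\le C\chi$ by (5.5). The singular value decomposition gives $\Gamma^2=\Gamma_0+\Gamma_1$, with $\|\Gamma_0\|\le1/2$ and $\operatorname{rank}\Gamma_1\le C\chi$.

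If $(I+\Gamma)Z=Q$, then

$$Z=(I-\Gamma_0)^{-1}\{(I-\Gamma)Q+\Gamma_1Z\}.$$

Thus $Z$ is tame whenever $Q$ is. Applying this to (5.6) and its derivatives, we find by induction that every $\partial^\nu W_j$ is tame.

Substituting (5.6) into itself gives

$$S-\sum_j\Phi_j=-\sum\Phi_jR_k+\sum\Phi_jR_kR_l-\sum(\Phi_jR_k)(R_lR_s)W_s,$$

where consecutive indices are distinct. Apply $\partial^\nu$, and replace each derivative of $W_s$ by its bounded part. By (5.5), the resulting matrix has norm at most $C$, and its trace and squared Frobenius norm are $O(\chi)$. The discarded matrix has rank $O(\chi)$. Its norm is also bounded, because $\partial^\nu S$ is bounded by Theorem 5.1. So its trace and squared Frobenius norm are $O(\chi)$ as well.

Finally, (5.3) gives $(\Phi_j)_{ii}=K(0)(nh_j)^{-1}\{p_j(X_j^i)^{-1}+O(b)\}$, except for $O(nb)$ indices near the boundary. The remainder keeps its order under two differentiations, and $n^{-1}\sum_ip_j(X_j^i)^{-1}=1+O(b)$. Hence $\partial^\nu\{\operatorname{tr}\Phi_j-K(0)/h_j\}=O(1)$ for $|\nu|\le2$. Since $\chi\ge c$, the bound for $D$ follows. □

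PROOF OF THEOREM 5.3. *Step 1: approximation by convolutions.* For an even Lipschitz function $g$ with compact support and Fourier transform $\widehat g$, define

$$T_j(\widehat g)_{il}=\frac{g\{(X_j^i-X_j^l)/h_j\}}{nh_j\{p_j(X_j^i)p_j(X_j^l)\}^{1/2}}.$$

This matrix is nonnegative definite if $\widehat g\ge0$. Put

$$\varrho(\omega)=\phi(\omega)^2+\mu_2^{-1}\Big\{\int tK(t)\sin(\omega t)\,dt\Big\}^2.$$

This is the Fourier transform of $s\mapsto\int K(t)K(t+s)\{1+t(t+s)/\mu_2\}\,dt$. Apply Bessel's inequality in $L^2(K)$ to $e^{i\omega t}$ and the functions $1$ and $t/\sqrt{\mu_2}$. It shows that $\varrho(\omega)<1$ for $\omega\ne0$. Also $\varrho\ge\phi^2$, and $\varrho$ vanishes at infinity.

By (5.2) and (5.3), the matrices

$$\Phi_j-T_j(\phi),\qquad R_j-T_j(\varrho),\qquad T_j(\widehat f)T_j(\widehat g)-T_j(\widehat f\,\widehat g)\tag{5.11}$$

are $j$-local, with the entries of row $i$ bounded by $\epsilon_i/(nb)$. Here $\epsilon_i\le Cb$, except for $O(nb)$ boundary rows where $\epsilon_i\le C$. In particular $\sum\epsilon_i^2\le Cnb$, and their Frobenius norms are $O(1)$. The same bounds follow for $R_j\Phi_j-\Phi_jR_j$.

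*Step 2: damping.* Replace $R_j,\Phi_j$ in (5.6) by $tR_j,t\Phi_j$, where $1/2<t<1$. The form $\mathcal E_j^t(v)=\langle v,(I-tR_j)v\rangle$ dominates both $\mathcal E_j(v)$ and $(1-t)\|v\|^2$. So the damped system has a unique solution $w_j^t$ by Lemma 5.5, and $\|(I-t\Phi_j)v\|^2\le C\mathcal E_j^t(v)$.

Apply Lemma 5.5 to $w_j^t-w_j$, with $\xi_j=-(1-t)R_jw_j$. For fixed $n,h,y$, it gives

$$\|r^t-r\|^2+\sum_j\mathcal E_j^t(w_j^t-w_j)=O(1-t).$$

By (5.8), the damped hat matrix tends to $S$ as $t\uparrow1$. Choose $t\ge1-1/n$ so that the two traces differ by at most 1. For the rest of this proof, $R_j,\Phi_j,W_j$ denote the damped matrices. The conclusions of Step 1 remain valid, and

$$D=\sum_j\operatorname{tr}\{\Phi_j(I-W_j)\}+O(1).\tag{5.12}$$

*Step 3: a positive decomposition.* Fix $j$, and write $R=R_j$, $\Phi=\Phi_j$ and $A=(I-R)^{1/2}$. Consider the system (5.6) with covariate $j$ deleted. Let $W_k'$ be its solution matrices, and put $B=\sum_{k\ne j}R_kW_k'$. Solving (5.7) gives

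$$B=I-\Big\{I+\sum_{k\ne j}R_k(I-R_k)^{-1}\Big\}^{-1}.$$

Hence $R_k\le B\le I$ for every $k\ne j$.

We also have $B=\sum R_k-\sum_{k\ne l}R_kR_lW_l'$, with $k,l\ne j$, and the $W_l'$ are tame. Discarding their low rank parts changes $B$ by a bounded matrix of rank $O(\chi)$. By (5.5), $\|RR_k^{1/2}\|_F^2$ and $\|R_k^{1/2}R_l\|_F^2$ are $O(\chi)$. It follows that

$$\|B\|_F^2\le C/b,\qquad\operatorname{tr}RB\le C\chi.$$

In the full system, $Z=I-W_j$ satisfies $Z=B(I-RW_j)$. Thus $Z=(I-BR)^{-1}BA^2$. Put

$$H=B^{1/2}RB^{1/2},\qquad J=AB^{1/2}(I-H)^{-1/2},\qquad Q=JHJ^\top.$$

Then $Z=BA^2+A^{-1}QA$. Since $J^\top J=(I-H)^{-1/2}(B-H)(I-H)^{-1/2}\le I$, we have $0\le Q\le I$ and $\|Q\|_F^2\le\operatorname{tr}Q\le\operatorname{tr}H\le C\chi$. We obtain

$$\operatorname{tr}\Phi Z=\operatorname{tr}\{(I-R)\Phi B\}+\operatorname{tr}(A\Phi A^{-1}Q).\tag{5.13}$$

*Step 4: the second term of (5.13).* By Step 2, $F=(I-\Phi)A^{-1}$ has bounded norm. Direct multiplication gives

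$$A\Phi A^{-1}-\Phi=FA-AF,\qquad FR-RF=(R\Phi-\Phi R)A^{-1}.$$

The commutator $R\Phi-\Phi R$ annihilates affine functions. By Lemma 5.4(c) and Step 1, row $i$ of $FR-RF$ has squared Euclidean norm at most $C\epsilon_i^2/(nb)$. Hence $\|FR-RF\|_F\le C$.

Approximate $\sqrt{1-x}$ uniformly on $[0,1]$ by a polynomial. For each $\epsilon>0$, this writes $FA-AF$ as a matrix of operator norm at most $\epsilon$ plus one of Frobenius norm at most $C_\epsilon$. By (A5), $\operatorname{tr}\{T_j(\phi)Q\}\ge0$. Together with (5.11), this yields

$$\operatorname{tr}(A\Phi A^{-1}Q)\ge-C\epsilon\chi-C_\epsilon\chi^{1/2}.$$

*Step 5: the first term of (5.13).* The matrices $E_j=T_j\{\phi(1-\varrho)\}$ and $U_j=T_j(\phi^2)$ are nonnegative definite. Using (5.11), $B\ge R_k$ and $\varrho\ge\phi^2$, we get for each $k\ne j$

$$\operatorname{tr}\{(I-R)\Phi B\}\ge\operatorname{tr}E_jR_k-Cb^{-1/2}\ge\operatorname{tr}E_jU_k-C'b^{-1/2}.$$

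So by (5.12), for every $\epsilon>0$,

$$D\ge\frac1{d-1}\sum_{j\ne k}\operatorname{tr}E_jU_k-\epsilon\chi-C_\epsilon b^{-1/2}.\tag{5.14}$$

The traces are nonnegative and $b\chi\le C$. This proves $bD\ge-o(1)$.

Now let $V_j=T_j\{2\phi^2\phi(\Lambda\,\cdot)\}$. Outside the neighborhood of zero where $\phi(\Lambda\omega)\ge1/2$, the function $1-\varrho$ is bounded away from zero. Therefore $U_j\le C_\Lambda E_j+V_j$ and $0\le V_j\le2U_j$. It follows that

$$\operatorname{tr}U_jU_k\le C_\Lambda\operatorname{tr}E_jU_k+2C_\Lambda\operatorname{tr}U_jE_k+\operatorname{tr}V_jV_k.$$

The function $K*K$ is nonnegative, and positive near zero. Counting pairs gives $\sum_{j\ne k}\operatorname{tr}U_jU_k\ge c\chi(b)$. The entries of $V_j$ are bounded by $C/(n\Lambda b)$ and vanish at distances beyond $C\Lambda b$. Hence $\operatorname{tr}V_jV_k\le C\chi(\Lambda b)$, with $C$ independent of $\Lambda$. Insert these bounds into (5.14), and choose $\epsilon$ small depending on $\Lambda$. □

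PROOF OF THEOREMS 2.1 AND 2.2. We argue conditionally on the design. Regard all criteria as functions of $s$, where $s_j=n^{2/5}h_j^2$, on the cube $[C_H^2,C_H'^2]^d$.

We use Whittle's inequalities [16]. For $q\ge2$ and independent centered errors with bounded moments of order $2q$, they state that

$$E|a^\top\varepsilon|^q\le C(a^\top a)^{q/2},\qquad E|\varepsilon^\top P\varepsilon-E\varepsilon^\top P\varepsilon|^q\le C\|P\|_F^q.$$

Take $a=(S-I)m$ or $S^\top(S-I)m$, and $P=S$ or $S^\top S$. By Theorems 5.1 and 5.2, these four centered forms and their derivatives up to order three have $L^q$ norms $O(n^{1/10})$. For $q>d$, the Sobolev space $W^{3,q}$ of the cube embeds in $C^2$. So the four forms are $O_p(n^{1/10})$ in $C^2$ norm.

Put $F_n=n^{4/5}ASE$ and $G_n=n^{4/5}(PLS-ASE-\|\varepsilon\|^2)$. In $C^2$ norm,

$$F_n=M_n+O_p(n^{-1/10}),\qquad M_n=n^{4/5}\|(S-I)m\|^2+\sigma^2n^{-1/5}\|S\|_F^2,\tag{5.15}$$

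and $M_n$ is bounded in $C^3$. The identity $RSS=\|\varepsilon\|^2+ASE-2\langle\varepsilon,SY-m\rangle$ shows that $RSS=\sigma^2+O_p(n^{-1/2})$ in $C^2$. Therefore, again in $C^2$,

$$\begin{aligned}G_n&=2n^{-1/5}\big[\sigma^2D-\{\varepsilon^\top S\varepsilon-\sigma^2\operatorname{tr}S+\varepsilon^\top(S-I)m\}\big]+O_p(n^{-1/2})\\&=2\sigma^2n^{-1/5}D+O_p(n^{-1/10}).\end{aligned}\tag{5.16}$$

By Theorem 5.2 and (4.1), $\|G_n\|_{C^2}=O_p(\gamma_n+n^{-1/10})$.

It suffices to prove Theorem 2.1 along subsequences on which $\gamma_n$ converges. If the limit is positive, the claim follows because $\Delta_n$ is bounded and $F_n=O_p(1)$. So suppose that $\gamma_n\to0$. Theorem 5.2, (5.2), (5.3) and (5.5) give

$$\|S\|_F^2=\Big(\int K^2\Big)\sum_jh_j^{-1}+o(n^{1/5}).$$

With (5.1), this shows that $M_n\to M$ uniformly. The $C^3$ bound gives convergence in $C^2$.

In the coordinates $s$, the function $M$ is strongly convex. The same is then true of $F_n$, with probability tending to one. Let $s^*$ and $\widehat s$ minimize $F_n$ and $F_n+G_n$. On this event,

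$$c|\widehat s-s^*|^2\le n^{4/5}L_n\le G_n(s^*)-G_n(\widehat s)\le\|\nabla G_n\|_\infty|\widehat s-s^*|.\tag{5.17}$$

Since $\Delta_n\asymp|\widehat s-s^*|$, Theorem 2.1 follows.

For the criterion of Theorem 2.2, (5.16) holds without the term $D$. We always have $n^{4/5}L_n\le2\|G_n\|_\infty=O_p(n^{-1/10})$. If $\gamma(b)\to0$, then (5.17) gives the other claims. □

PROOF OF THEOREM 3.1. We construct a nonrandom subsequence, a search range, a constant $\eta$ and a finite set of values of $\tau$ with the following property. For almost every design, the maximum over $\tau$ of the conditional probability of the event in (3.1) tends to one along the subsequence. The sum over $\tau$ of the unconditional probabilities then has lower limit at least one. So one fixed $\tau$ satisfies (3.1) along a further subsequence, after decreasing $\eta$.

Write $b=n^{-1/5}$ and $\mathbf 1=(1,\dots,1)$.

*Case 1: $\gamma$ tends to zero.* By (4.1), the sequence $a_n=n^{\alpha/5}\gamma_n$ is unbounded. Consider only its record times, where $a_n=\max_{n'\le n}a_{n'}$. Along these, $a_n\to\infty$, and so $b^{1/2}\chi(b)\to\infty$. Comparison with $n'=\lceil n/\Lambda^5\rceil$ gives, for $n\ge\Lambda^5$,

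$$\chi(\Lambda b)\le C\Lambda^{\alpha-1}\chi(b).$$

Theorem 5.3, with $\kappa=1$ and a large $\Lambda$, shows that $D(b\mathbf 1)\ge\delta\chi(b)$ for some $\delta>0$. Now choose a new $\Lambda$, so large that Theorem 5.2 at scale $\Lambda b$ gives $|D(\Lambda b\mathbf 1)|\le\delta\chi(b)/2$.

The function $g(\lambda)=D(\lambda b\mathbf 1)/\chi(b)$ then has $|g'|\ge\delta/(2\Lambda)$ somewhere in $[1,\Lambda]$. By Theorem 5.2, $g''$ is bounded there by a nonrandom constant. Hence $|g'(\lambda)|\ge\delta/(4\Lambda)$ at some point $\lambda$ of a fixed finite grid.

Take $C_H=1/2$ and $C_H'=2\Lambda$. For $m=\tau\sum x_j^2$, symmetry and convexity show that the unrestricted minimizer of $M(c)$ is $C\tau^{-2/5}\mathbf 1$. For each grid point $\lambda$, choose $\tau$ so that this minimizer is $\lambda\mathbf 1$. Then $\widehat s$ and $s^*$ converge in probability to the interior point $\lambda^2\mathbf 1$. With probability tending to one, the first order conditions give

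$$|\nabla G_n(\widehat s)|=|\nabla F_n(s^*)-\nabla F_n(\widehat s)|\le C|\widehat s-s^*|.\tag{5.18}$$

Consider a grid point with $|g'(\lambda)|\ge\delta/(4\Lambda)$. We have $n^{-1/10}=o(\gamma_n)$, and the second derivatives of $bD$ are $O(\gamma_n)$. So (5.16) shows that the left side of (5.18) is at least $c\gamma_n$, with probability tending to one. Thus $\Delta_n\ge c'\gamma_n$, and (5.17) gives the bound for $L_n$.

*Case 2: $\gamma$ does not tend to zero.* Consider a subsequence with $\inf\gamma_n>0$. The limit (2.2) is no longer available, so we compare minimum values as the size of $m$ varies. Take $C_H=1$ and $m=\theta^{1/2}\sum x_j^2$. For $h=bc$, put

$$\Xi(c)=\mu_2^2\Big(\sum_jc_j^2\Big)^2,\qquad V_n(c)=\sigma^2b\|S\|_F^2,\qquad D_n(c)=2\sigma^2bD(h).$$

These functions do not depend on $\theta$. By (5.1), (5.15) and (5.16), $F_n$ and $F_n+G_n$ are uniformly within $o_p(1)$ of

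$$A_\theta=\theta\Xi+V_n\qquad\text{and}\qquad P_\theta=A_\theta+D_n,$$

respectively. Let $f(\theta)$ and $g(\theta)$ be the minima of $A_\theta$ and $P_\theta$ on $[1,C_H']^d$.

By Theorem 5.2 with $\kappa=1$, we have $V_n(\lambda\mathbf 1)+|D_n(\lambda\mathbf 1)|\le C_0/\lambda$, with $C_0$ independent of $\lambda$. By Theorem 5.3, $D_n\ge-o(1)$ on the search range. A minimizer $c^*$ of $P_1$ therefore satisfies $\Xi(c^*)\le\Xi(\mathbf 1)+C_0+1$. It lies in a cube $[1,C_1]^d$ that does not depend on $C_H'$.

Since $b\chi(b)=\gamma_n$ is bounded below and $b\chi(\Lambda b)\le C/\Lambda$, Theorem 5.3 gives $D_n\ge\delta>0$ on this cube. Hence

$$g(1)-f(1)\ge D_n(c^*)\ge\delta,\tag{5.19}$$

with $\delta$ independent of $C_H'$. Choose $C_H'$, then an integer $N$, and then $\eta>0$, so that

$$C_0/C_H'+\Xi(C_H'\mathbf 1)/N+2N\eta<\delta.$$

Suppose that for every $l=1,\dots,N$, some point $c^l$ minimizes both $A_{l/N}$ and $P_{l/N}$ to within $\eta$. Then

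$$g\Big(\frac{l+1}N\Big)\le g\Big(\frac lN\Big)+\eta+\frac{\Xi(c^l)}N,\qquad f\Big(\frac{l-1}N\Big)\le f\Big(\frac lN\Big)+\eta-\frac{\Xi(c^l)}N.$$

Add all these inequalities. Since $g$ is increasing and $f(0)\ge0$, we obtain

$$g(1)-f(1)\le g(1/N)+2N\eta<\delta,$$

contrary to (5.19).

So for some $\theta=l/N$, no point minimizes both functions to within $\eta$. With probability tending to one, the selected bandwidth minimizes $P_\theta$ to within $\eta$, and therefore $n^{4/5}L_n\ge\eta/2$. By (5.15), the gradient of $F_n$ is bounded by a constant with probability tending to one. So $\Delta_n$ is bounded below as well. Since $\gamma_n\le C$, this proves the claim. □

PROOF OF THEOREM 3.2. Let $s^0$ be the minimizer of $M$ in the coordinates $s$. Then (5.18) holds, $\widehat s\to s^0$ in probability, and $\|G_n\|_{C^2}=O_p(n^{-1/10})$. It therefore suffices to bound $n^{1/10}|h_1\partial G_n/\partial h_1|$ from below at $s^0$.

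Put $P=h_1\partial S/\partial h_1$. By (5.16), up to $o_p(1)$, the scaled derivative is a bounded function of the design minus

$$2n^{-1/10}(\varepsilon^\top P\varepsilon-\sigma^2\operatorname{tr}P+\varepsilon^\top Pm).$$

This variable has bounded fourth moment. The products $\varepsilon^i\varepsilon^l$, $i<l$, are uncorrelated with each other and with the remaining terms. Its variance is thus at least $4\sigma^4n^{-1/5}\sum_{i<l}(P_{il}+P_{li})^2$.

By Theorem 5.2 and (5.3), $\|P-T_1(\widehat g)\|_F^2=o(n^{1/5})$, where $g=-(tK)'$ is even and nonzero. By (5.2), the squared off-diagonal entries of $T_1(\widehat g)$ sum to $\{1+o(1)\}h_1^{-1}\int g^2$. So the variance is bounded away from zero. The Paley–Zygmund inequality completes the proof. □

## REFERENCES

[1] Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17** 453–510.

[2] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

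[3] Grassberger, P. and Procaccia, I. (1983). Measuring the strangeness of strange attractors. *Phys. D* **9** 189–208.

[4] Hall, P. and Marron, J. S. (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* **15** 163–181.

[5] Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–101.

[6] Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

[7] Huang, L.-S. and Yu, C.-H. (2019). Classical backfitting for smooth-backfitting additive models. *J. Comput. Graph. Statist.* **28** 386–400.

[8] Jiang, J., Fan, Y. and Fan, J. (2010). Estimation in additive models with highly or nonhighly correlated covariates. *Ann. Statist.* **38** 1403–1432.

[9] Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

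[10] Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[11] Mammen, E. and Park, B. U. (2005). Bandwidth selection for smooth backfitting in additive models. *Ann. Statist.* **33** 1260–1294.

[12] Nielsen, J. P. and Sperlich, S. (2005). Smooth backfitting in practice. *J. R. Stat. Soc. Ser. B* **67** 43–61.

[13] Opsomer, J. D. and Ruppert, D. (1998). A fully automated bandwidth selection method for fitting additive models. *J. Amer. Statist. Assoc.* **93** 605–619.

[14] Park, J. and Seifert, B. (2008). Local additive estimation. arXiv:0806.0612.

[15] Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

[16] Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.
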